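# Separation of sets with Barron boundaries under margin conditions: the cost of one hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourmann learns a set whose boundary consists of $M$ Barron pieces, under a hard margin, by building a deep ReLU network of polynomial size that errs only inside the margin. We determine how far the depth of such a network can be lowered. For sets in $[-1,1]^d$, two hidden layers suffice at polynomial size. One hidden layer does not. We give a union of $M$ rectangles with disjoint interiors, in dimension $d=M(2M-1)$, for which every shallow network with the correct sign outside a margin $d^{-3}/50$ has $2^{\Omega(\sqrt M)}$ neurons. The weights are unrestricted, and each neuron may have its own locally integrable activation function. The exponent $\sqrt M$ is optimal up to logarithmic factors. The lower bound concerns classification with zero risk, which is what Fourmann's argument requires. It does not exclude a small positive risk.

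## 1 Introduction

### 1.1 Motivation

Let $\Omega\subset\mathbb R^d$ be covered by $M$ rectangles with disjoint interiors. On each of them, let $\Omega$ be the region on one side of the graph of a Barron function with constant $C$. Assume that no data fall within distance $\mu$ of $\partial\Omega$.

Fourmann [11] treats this problem in two steps. His Theorem 3.7 builds a ReLU network with at least three hidden layers, of size polynomial in $M,d,C,1/\mu$, that is correct at every point outside the margin. The problem is then realizable, and his Theorem 4.3 deduces a risk of order $\log(n)/n$ with a polynomial constant.

Barron functions are themselves approximated by one hidden layer, so the depth serves only to glue the pieces together. Moreover, the learning argument uses only the sign of the output, and asks nothing inside the margin. One may therefore hope that a single hidden layer is enough, perhaps with very large weights or a better activation function. We show that it is not, and we compute the width that a single layer needs.

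### 1.2 Related Work

The class of sets comes from Caragea, Petersen and Voigtlaender [3]. García and Petersen prove upper bounds [12] and minimax lower bounds [13] under polynomial margin conditions. The networks of [3, 12] have three hidden layers, and [13] bounds sample size, not depth.

Exponential separations between one and two hidden layers go back to Eldan and Shamir [8], who use a heavy-tailed distribution. On bounded domains, Daniely [6] and Safran, Reichman and Valiant [19] assume bounded weights. The recent paper [7] removes this assumption under product distributions, and on cubes allows arbitrary square-integrable ridge profiles. All these results concern approximating the *values* of a target. They do not apply here, because a network can have the right sign while being far from any prescribed target.

For *signs*, exponential lower bounds come from Forster's sign-rank method [9], under restrictions on the first-layer weights [10, 16]. Large sign-rank is known for a DNF with overlapping terms (Razborov and Sherstov [18]) and for a decision list of equalities (Chattopadhyay and Mande [4]). Liu and Yang [15] give two unbounded sets that no shallow ReLU network separates. We know of no earlier exponential separation for classification that allows arbitrary activations and weights.

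Several ingredients are borrowed:

- Our example is a two-coloured, continuous version of the sink function of [5].
- Combining Forster's theorem with a Fourier $\ell^1$ norm follows [4].
- Our use of Markov's inequality follows Beigel [2].
- Annihilating ridge functions by differences or derivatives is classical [17].
- The Chebyshev polynomial in the upper bound is used as in Klivans and Servedio [14].

### 1.3 Our Contribution

The main result is Theorem 3.4. For an explicit union of $M$ rectangles in dimension $d=M(2M-1)$, and a margin $\mu\le d^{-3}/50$, a shallow network with the correct sign outside the margin needs at least
$$2^{\sqrt M/56}/(64d^3)$$
neurons. This holds for all real weights and all locally integrable activations. Two hidden ReLU layers of widths $4d$ and $M$ solve the same problem.

Theorem 3.5 gives upper bounds for all sets of [11] contained in $[-1,1]^d$. With $\Lambda=2Md(1+C)/\mu$, two hidden layers need at most $\Lambda^{O(1)}$ neurons, and one hidden layer at most $\exp(O(\sqrt M\log^2\Lambda))$. So two is the least number of hidden layers that allows polynomial size.

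The main new tool is Theorem 2.7. It turns any sum of ridge functions that classifies with a margin into a low-rank sign representation on a large hyperplane slice. Its bounds do not depend on the profiles or on the angles between the directions.

### 1.4 Outline

Section 2 proves the reduction to low rank, for arbitrary sets. Section 3 applies it to our example. Section 4 draws the consequences for estimation. The upper bounds are proved in Appendix A.

### 1.5 Discussion

It is essential that the network be correct on a continuum of points. On a finite set, one ridge function with a suitable profile realizes every labelling. Our lower bound needs a margin polynomially small in $d$, and we do not settle the case of a constant margin. We also leave a squared logarithm between the two exponents.

### 1.6 Notations

- $|x|$ is the Euclidean norm, and $x^i$ is $x$ without its $i$-th coordinate.
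- $\operatorname{dist}$ and $\operatorname{dist}_1$ are the Euclidean and $\ell^1$ distances.
- $\|f\|_P=\sup_P|f|$.
- A *convex body* is a compact convex set with nonempty interior.
- $\sigma(t)=\max(t,0)$. A network is *shallow* if it has one hidden layer.
- As in [11], $\operatorname{sign}(0)=-1$. Throughout, $d\ge2$.

## 2 General Framework for Separation under Margin Condition

**Definition 2.1** ([3]; [11], Definitions 3.3 and 3.4). Let $X\subset\mathbb R^k$ be bounded with nonempty interior. A function $f$ belongs to $\mathcal{BA}_{k,C}(X)$ if, for every $N$, some shallow ReLU network with $N$ hidden neurons is within $C\sqrt{k/N}$ of $f$ on $X$ and has weights and biases bounded by
$$\sqrt C\Big(5+\inf_{x_0\in X}\big[\|x_0\|_1+\vartheta(X,x_0)\big]\Big).$$
Here $\vartheta(X,x_0)=\sup_{\xi\neq0}\big(\|\xi\|_\infty/\sup_{x\in X}|\langle\xi,x-x_0\rangle|\big)$. It is at most $2/s$ when $X$ contains a cube of side $s$.

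A compact set $\Omega$ belongs to $\mathcal{BB}_{C,M}(\mathbb R^d)$ if it is covered by closed axis-parallel rectangles $Q_1,\dots,Q_M$ with disjoint interiors such that
$$\Omega\cap Q_m=\{x\in Q_m:\theta_mx_i\le f_m(x^i)\}$$
for some $i=i(m)$, $\theta_m\in\{\pm1\}$ and $f_m\in\mathcal{BA}_{d-1,C}(Q_m^i)$.

**Definition 2.2.** Let $\Omega^+_\mu$ and $\Omega^-_\mu$ be the sets of points of $\Omega$ and of its complement, respectively, at distance more than $\mu$ from $\partial\Omega$. A function $F$ *$\mu$-separates $\Omega$ on $X$* if $F>0$ almost everywhere on $X\cap\Omega_\mu^+$ and $F\le0$ almost everywhere on $X\cap\Omega^-_\mu$.

A point within distance $t$ of a point of $\Omega^\pm_{\mu+t}$ lies in $\Omega_\mu^\pm$.

**Definition 2.3.** A *ridge sum with $N$ terms* is a function
$$F(x)=\sum_{j=1}^Ng_j(\langle w_j,x\rangle),$$
with unit vectors $w_j$, the *directions*, and locally integrable $g_j:\mathbb R\to\mathbb R$, the *profiles*. We call it *continuous* if its profiles are.

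Every shallow network with $N\ge1$ neurons and locally integrable activations is such a sum. Composing with a homothety $x\mapsto sx+z$, $s>0$, preserves the directions. A continuous ridge sum restricts to one on any hyperplane, with directions that do not depend on the profiles. A term that becomes constant is given an arbitrary direction.

Given directions $w_j$, a *slice* of a convex body $P$ is a set $\{x\in P:\langle w_j,x-x^*\rangle=0\}$ with $x^*$ in the interior of $P$. We first arrange that all slices are large.

**Lemma 2.4.** *Let $X\subset[-\frac12,\frac12]^d$ be a convex body of volume at least $\frac12$. For any $N$ directions, there is a convex body $P\subset X$ all of whose slices have $(d-1)$-volume at least $\eta=1/(4N\sqrt d)$.*

*Proof.* By the Blaschke selection theorem, some nonempty compact convex $P\subset X$ maximizes
$$\operatorname{vol}(P)-\eta\sum_j\operatorname{width}_{w_j}(P).$$
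The value at $X$ is at least $\frac14$, so $P$ has positive volume.

Fix $j$. Let $[t_0,t_1]$ be the range of $\langle w_j,\cdot\rangle$ on $P$, and let $A(t)$ be the volume of the section at level $t$. Take $t\in(t_0,t_1)$. Removing the part of $P$ below level $t$ lowers the $j$-th width by $t-t_0$ and raises no other width. Maximality gives $\int_{t_0}^tA\ge\eta(t-t_0)$, and likewise $\int_t^{t_1}A\ge\eta(t_1-t)$.

So $A\ge\eta$ at some level on each side of $t$. By Brunn's theorem $A^{1/(d-1)}$ is concave on $[t_0,t_1]$. Hence $A(t)\ge\eta$. □

The magnitude of a ridge sum can vary arbitrarily over $P$. The next lemma finds a whole slice near which it is comparable to its maximum.

**Lemma 2.5.** *Let $P$ be a convex body, $F$ a continuous ridge sum with $N$ terms, and $q>N$ an integer. There are a slice $\Sigma$ and finitely many homotheties $T_\epsilon:P\to P$, each moving points by at most $N\operatorname{diam}(P)/q$, such that*
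$$\operatorname{avg}_\epsilon|F(T_\epsilon x)|\ge(8q)^{-N}\|F\|_P\qquad\text{for all }x\in\Sigma.$$

*Proof.* For $0\le k\le N$, consider pairs $y_j^0,y_j^1\in P$ with $\langle w_j,y_j^0-y_j^1\rangle=0$, for $j=1,\dots,k$. For $\epsilon\in\{0,1\}^k$ and $x\in P$, put
$$T_\epsilon x=\frac{(q-k)x+\sum_{j\le k}y_j^{\epsilon_j}}q\in P,\qquad u_k(x)=\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_k}F(T_\epsilon x).$$
Let $m_k$ be the supremum of $|u_k(x)|$ over $x$ and all such pairs. Then $m_0=\|F\|_P$. Also $m_N=0$, because the $j$-th term of $F(T_\epsilon x)$ does not depend on $\epsilon_j$.

Let $k<N$, and let $x,x'\in P$ satisfy $\langle w_{k+1},x-x'\rangle=0$. Replace the $q-k$ copies of $x$ in $T_\epsilon x$ by $x'$, one at a time. Each replacement changes the alternating sum by a value of $u_{k+1}$. Indeed, the new pair is $(x,x')$, and the argument is the mean of the other $q-k-1$ copies. Thus
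$$|u_k(x)-u_k(x')|\le q\,m_{k+1}.\tag{1}$$

Take the least $k$ with $m_{k+1}\le m_k/(4q)$. Then $k<N$ and $m_k\ge(4q)^{-k}m_0$. By continuity, we can choose pairs and an interior point $x^*$ with $|u_k(x^*)|\ge\frac34m_k$. By (1), $|u_k|\ge m_k/2$ on the slice through $x^*$ orthogonal to $w_{k+1}$. On that slice,
$$\operatorname{avg}_\epsilon|F(T_\epsilon x)|\ge2^{-k}|u_k(x)|\ge\tfrac12(8q)^{-k}m_0\ge(8q)^{-N}m_0.\qquad\square$$

The loss $(8q)^{-N}$ is affordable, because local averages of ridge sums can be approximated to this accuracy with polynomial rank.

**Lemma 2.6.** *Let $\Sigma\subset\mathbb R^m$ be a convex body, fix $N$ directions, and let $\lambda,\tau\in(0,1)$. For some $r\le128m^4N^5/(\tau\lambda^2)$, there are*

- *for each $y\in\Sigma$, a probability measure $\nu_y$ on $(1-\lambda)y+\lambda\Sigma$ and a vector $\alpha(y)\in\mathbb R^r$,*
- *for each continuous ridge sum $f$ with these directions, a vector $\beta(f)\in\mathbb R^r$,*

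*such that*
$$\Big|\int f\,d\nu_y-\langle\alpha(y),\beta(f)\rangle\Big|\le\tau^N\|f\|_\Sigma.$$

*Proof.* The statement is affine invariant. By John's theorem we may assume $B\subset\Sigma\subset mB$, where $B$ is the unit ball.

**Step 1: smoothing.** Mollify the uniform density on $\frac12B$, whose ratio of surface to volume is $2m$. This gives a smooth probability density $\phi$ supported in $B$ with $\|\partial_v\phi\|_{L^1}\le2m$ for $|v|\le1$.

Let $Z$ be the mean of $2N$ independent samples from $\phi$, and let $\nu_y$ be the law of $(1-\lambda)y+\lambda Z$. Then
$$h(y):=\int f\,d\nu_y=\sum_j\tilde g_j(\langle w_j,y\rangle),$$
where $\tilde g_j$ is smooth and depends linearly on the profile $g_j$ of $f$. Integrate by parts once in each sample. On $\Sigma$, all derivatives of $h$ of order $2N$ along vectors of norm at most one are then bounded by
$$H=(4mN/\lambda)^{2N}\|f\|_\Sigma.$$

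**Step 2: the functionals.** Put $\delta=\tau\lambda^2/(32m^3N^2)$. For each $j$, let $S_j\subset\Sigma$ be a segment joining a minimizer and a maximizer of $\langle w_j,\cdot\rangle$. Choose a $\delta$-net of $S_j$ with at most $2m/\delta$ points.

On the vector space of tuples of continuous profiles, consider the linear functionals
$$(g_1,\dots,g_N)\mapsto\tilde g_j^{(l)}(\langle w_j,z\rangle),$$
where $j\le N$, $0\le l<2N$, and $z$ is a point of any of the nets. Their number $r$ is at most $4mN^3/\delta$, as required.

**Step 3: their common kernel.** Suppose that all these functionals vanish. Then all derivatives of $h$ of order less than $2N$ vanish at the net points. By Taylor's formula, the derivatives of order at most $N$ along vectors of norm at most one are bounded by $H\delta^N$ on every $S_j$. Let
$$a_k=\sup\{|\partial_{v_1}\cdots\partial_{v_k}h(y)|:y\in\Sigma,\ |v_j|\le1,\ v_j\perp w_j\}.$$
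Then $a_N=0$, since $\partial_{v_j}$ annihilates the $j$-th term.

Every $y\in\Sigma$ is joined to a point of $S_{k+1}$ by a segment in $\Sigma$ that is orthogonal to $w_{k+1}$ and has length at most $2m$. Integrating along it gives $a_k\le H\delta^N+2m\,a_{k+1}$ for $k<N$. Hence
$$\|h\|_\Sigma=a_0\le H(2m\delta)^N=\tau^N\|f\|_\Sigma.$$

**Step 4: duality.** Fix $y$. On the common kernel, the functional $(g_j)\mapsto h(y)$ is dominated by the seminorm $\tau^N\|f\|_\Sigma$. By Hahn–Banach, its restriction to the kernel extends to all tuples with the same bound. The difference between $h(y)$ and this extension vanishes on the kernel, so it is a linear combination of the $r$ functionals. Let $\alpha(y)$ list the coefficients. Let $\beta(f)$ list the values of the functionals at any one tuple representing $f$. □

**Theorem 2.7.** *Let $\Omega\subset\mathbb R^d$ and $0<\mu\le\frac12$. Let $X\subset[-\frac12,\frac12]^d$ be a convex body of volume at least $\frac12$. Suppose that a ridge sum with $N$ terms $\mu$-separates $\Omega$ on $[-1,1]^d$.*

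*Then there are a compact convex set $\Sigma\subset X$ lying in a hyperplane, and maps $\alpha,\beta:\Sigma\to\mathbb R^r$, such that*
$$\operatorname{vol}_{d-1}(\Sigma)\ge\frac1{4N\sqrt d},\qquad r\le2^{12}d^6N^6\mu^{-3},$$
*and, for all $y,y'\in\Sigma$,*
$$\frac{y+y'}2\in\Omega_{4\mu}^\pm\implies\pm\langle\alpha(y),\beta(y')\rangle>0.$$

*Proof.* Convolve the ridge sum with a nonnegative mollifier of radius $\mu$. The result is a continuous ridge sum $F$ with $F>0$ everywhere on $X\cap\Omega^+_{2\mu}$ and $F\le0$ everywhere on $X\cap\Omega_{2\mu}^-$.

Take $P$ from Lemma 2.4. If $F$ vanishes on $P$, then $P$ misses $\Omega^+_{2\mu}$, and we replace $F$ by the constant $-1$. After scaling, $\|F\|_P=1$ and $\pm F\ge0$ on $P\cap\Omega^\pm_{2\mu}$.

Apply Lemma 2.5 with $q=\lceil N\sqrt d/\mu\rceil$, and put $G=\operatorname{avg}_\epsilon F\circ T_\epsilon$. This is a ridge sum with the same directions. Each $T_\epsilon$ moves points by at most $\mu$, so there is no cancellation in this average on $\Sigma\cap\Omega^\pm_{3\mu}$. Therefore
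$$\|G\|_\Sigma\le1,\qquad\pm G\ge(8q)^{-N}\quad\text{on }\Sigma\cap\Omega_{3\mu}^\pm.\tag{2}$$

Apply Lemma 2.6 in the hyperplane of $\Sigma$, with $\lambda=\mu/\sqrt d$ and $\tau=1/(16q)$. Since $q\le2N\sqrt d/\mu$, the bound on $r$ holds. Put $f_{y'}=G((\cdot+y')/2)$ and $\beta(y')=\beta(f_{y'})$. Note that $\|f_{y'}\|_\Sigma\le1$.

The integral $\int f_{y'}\,d\nu_y$ averages $G$ over points of $\Sigma$ within distance $\mu$ of $(y+y')/2$. If this midpoint lies in $\Omega_{4\mu}^\pm$, then (2) gives
$$\pm\langle\alpha(y),\beta(y')\rangle\ge(8q)^{-N}-(16q)^{-N}>0.\qquad\square$$

## 3 Separation of a Barron-bounded Set by a Shallow Network

**Definition 3.1.** Let $M\ge2$ and $V=\{1,\dots,2M\}$. Call the first $M$ vertices *red* and the others *blue*. Put $d=M(2M-1)$. Index the coordinates of $\mathbb R^d$ by the edges $u<v$ of the complete graph on $V$, and write $x_{vu}=-x_{uv}$. Define
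$$Q_v=\{x\in[-1,1]^d:x_{vu}\ge0\text{ for all }u\ne v\},\qquad\Omega_M=\bigcup_{v\text{ red}}Q_v.$$

If $x_{vu}$ is the lead of player $v$ over player $u$, then $\Omega_M$ says that some red player is unbeaten.

The interiors of $Q_u$ and $Q_v$ are separated by the hyperplane $x_{uv}=0$. On $Q_v$ we may use the horizon inequality $-x_{v,2M}\le0$, whose boundary function is zero. So $\Omega_M\in\mathcal{BB}_{C,M}(\mathbb R^d)$ for every $C>0$. The network
$$\sum_{v\text{ red}}\sigma\big(\mu-\operatorname{dist}_1(x,Q_v)\big)$$
has two hidden layers, of widths $4d$ and $M$, and $\mu$-separates $\Omega_M$ on $\mathbb R^d$.

We need two propositions. The first is Forster's theorem.

**Proposition 3.2** ([9], Theorem 4.1). *Let $\alpha_1,\dots,\alpha_n\in\mathbb R^r$, $n\ge r$, be such that any $r$ of them are linearly independent. There is an invertible matrix $T$ such that the vectors $u_i=T\alpha_i/|T\alpha_i|$ satisfy $\frac1n\sum_iu_iu_i^\top=\frac1rI$.*

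For the second, let $K=6d^3+1$ and write functions on $\mathbb Z_K^d$ as $g(z)=\sum_\xi\hat g(\xi)e^{2\pi i\langle\xi,z\rangle/K}$. Say that a vertex $v$ *dominates* $z$ if $z_{vu}\in\{2,\dots,2d^2\}$ modulo $K$ for all $u\ne v$.

**Proposition 3.3.** *Let $g:\mathbb Z_K^d\to\mathbb R$ satisfy $\sum_\xi|\hat g(\xi)|\le1$. Suppose that $g(z)\ge0$ when a red vertex dominates $z$, and $g(z)\le0$ when a blue vertex does. Then the mean of $g$ satisfies*
$$|\mathbb Eg|\le420\cdot2^{-\sqrt M/7}.$$

*Proof.* We average $g$ over random rankings of the players, with heavy-tailed leads. The average turns out to react slowly when players are promoted, although one promotion can change its sign.

**Step 1: the leads.** Let $U_0\in\{1,2,\dots\}$ have the Sibuya distribution [21], defined by $\mathbb E\,\omega^{U_0}=1-\sqrt{1-\omega}$. Its tail is
$$\mathbb P(U_0>L)=\binom{2L}L4^{-L}\le L^{-1/2}.$$
On $\mathbb C$, define the real norm $\mathsf N(z)=|z|+\frac25|\operatorname{Im}z|$. It is submultiplicative, because $|\operatorname{Im}(zz')|\le|z||\operatorname{Im}z'|+|z'||\operatorname{Im}z|$.

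Let $|\omega|=1$, $\zeta=\sqrt{1-\omega}$ and $t=\operatorname{Re}\zeta$. Then $|\operatorname{Im}\zeta|\le t\le\sqrt2$. Since $(1-\zeta)(1+\zeta)=\omega$, we have $|1-\zeta|\le1/(1+t)\le1-\frac25t$. Thus $\mathsf N(\mathbb E\,\omega^{U_0})\le1$.

Put $U=\min(U_0,d^2)$. This changes the expectation by at most $2/d$, so
$$\mathsf N(\mathbb E\,\omega^U)\le1+3/d\qquad\text{for }|\omega|=1.\tag{3}$$

**Step 2: rankings.** Let $\mathcal L$ be a list of distinct vertices, possibly empty. Define a law $\rho_{\mathcal L}$ on $\mathbb Z_K^d$ with independent coordinates as follows.

- If neither $u$ nor $v$ is listed, $z_{uv}$ is uniform.
- If $u$ is listed and $v$ is listed later or not at all, $z_{uv}$ is distributed as $2U$.

Let $G(\mathcal L)=\int g\,d\rho_{\mathcal L}$. The first vertex of a nonempty list dominates almost surely, and $G(\emptyset)=\mathbb Eg$.

Choose $\mathcal L$ maximizing $|G|$, and call the maximum $\Delta\le1$. Exchanging the colours and the sign of $g$ if necessary, assume $G(\mathcal L)=\Delta$. Extend $\mathcal L$ to a linear order $\succ$ on $V$ with $\mathcal L$ on top.

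For $S\subset V$, let $\mathcal L_S$ list $S$ in *reversed* order, followed by the remaining members of $\mathcal L$. For $u\succ v$, the edge $uv$ is then led by $v$ exactly when $v\in S$. Otherwise it is led by $u$ or is uniform. Put
$$h(p)=\sum_{S\text{ blue}}p^{\#S}(1-p)^{M-\#S}G(\mathcal L_S).$$
A nonempty blue $S$ gives $G(\mathcal L_S)\le0$. Hence
$$h(0)=\Delta,\qquad h(1/M)\le\Delta/e,\qquad|h|\le\Delta\ \text{ on }[0,1].\tag{4}$$

**Step 3: $|h(p)|\le21$ for complex $|p|\le\frac15$.** With $\mathcal L$ fixed, $h$ is linear in $g$. So it suffices to treat one character $\xi$.

Let $\Gamma$ be the graph of edges $uv$ with $\xi_{uv}\ne0$ and neither endpoint in $\mathcal L$. Put
$$\Phi_v=\prod_{u\succ v}\mathbb E\,e^{4\pi i\xi_{uv}U/K}.$$
Let $p_v=p$ for blue $v$ and $p_v=0$ for red $v$. A uniform edge with $\xi_{uv}\neq0$ gives the character mean zero. So, for this character,
$$h(p)=\sum_{S\text{ vertex cover of }\Gamma}\ \prod_{v\in S}p_v\overline{\Phi_v}\prod_{v\notin S}(1-p_v)\Phi_v.$$

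Let $J$ be the vertex set of a maximal matching of $\Gamma$. Every edge of $\Gamma$ meets $J$. Once an admissible $S\cap J$ is fixed, the covering condition only forces certain vertices outside $J$ into $S$. The sum over $S\setminus J$ therefore factorizes. A forced vertex contributes $p_v\overline{\Phi_v}$, and any other vertex outside $J$ contributes $\Phi_v-2ip_v\operatorname{Im}\Phi_v$. Both have modulus at most $\mathsf N(\Phi_v)$.

Now sum over $S\cap J$ in absolute value. Each matching edge $uv$ must meet $S$, so it contributes a factor at most
$$\big(2\cdot\tfrac15\cdot\tfrac65+\tfrac1{25}\big)|\Phi_u||\Phi_v|\le\mathsf N(\Phi_u)\mathsf N(\Phi_v).$$
By (3), $|h(p)|\le\prod_v\mathsf N(\Phi_v)\le(1+3/d)^d<21$.

**Step 4: Markov's inequality.** Let $n=\lfloor\sqrt M/7\rfloor$, and suppose that $\Delta\ge210\cdot2^{-n}$. Since $\Delta\le1$, this forces $M\ge10$.

Let $h_n$ be the Taylor polynomial of $h$ of degree $n$ at $0$. By Step 3 and Cauchy's estimates, $|h-h_n|\le21\cdot2^{-n}\le\Delta/10$ on $[0,\frac1{10}]$. By (4), $|h_n|\le1.1\Delta$ on this interval, and $h_n(0)-h_n(1/M)\ge\Delta/2$.

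Markov's inequality bounds the derivative of a polynomial of degree $n$, on an interval of length $\ell$, by $2n^2/\ell$ times its supremum. Thus $M\Delta/2\le22n^2\Delta$, contradicting $49n^2\le M$. We conclude that
$$|\mathbb Eg|\le\Delta<210\cdot2^{-n}\le420\cdot2^{-\sqrt M/7}.\qquad\square$$

**Theorem 3.4.** *Let $M\ge2$, $d=M(2M-1)$ and $0<\mu\le d^{-3}/50$. If a ridge sum with $N$ terms $\mu$-separates $\Omega_M$ on $[-1,1]^d$, then*
$$N\ge\frac{2^{\sqrt M/56}}{64\,d^3}.$$

*Proof.* Separation only becomes easier as $\mu$ grows, so take $\mu=d^{-3}/50$. Then $4\mu<1/(2K)$. Apply Theorem 2.7 with $X=[-s,s]^d$, where $2s=1-1/(2d)$. This cube has volume at least $\frac12$. We obtain $\Sigma$, $r$, $\alpha$ and $\beta$.

**Step 1: discretization.** Identify $\mathbb Z_K$ with the integers of absolute value less than $K/2$. The cubes of side $1/K$ centred at $a/K$, $a\in\mathbb Z_K^d$, tile $[-\frac12,\frac12]^d$. Let $A$ index the cubes that meet $\Sigma$, and pick a point $y_a\in\Sigma$ in each.

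A hyperplane meets one cube in $(d-1)$-volume at most $\sqrt d\,K^{1-d}$. To see this, project along the largest coordinate of its normal. Hence
$$\gamma:=\#A/K^d\ge1/(4NdK).\tag{5}$$

For $a,b\in A$, each coordinate of $(y_a+y_b)/2$ is within $1/(2K)$ of that of $(a+b)/(2K)$, where $a+b$ is computed in $\mathbb Z^d$. Consider two cases:

- (i) some red $v$ has $(a+b)_{vu}\ge2$ for all $u\neq v$;
- (ii) every red $v$ has $(a+b)_{vu}\le-2$ for some $u\neq v$.

In case (i), the midpoint lies in $\Omega_M$ at distance at least $1/(2K)$ from the boundary, so $\langle\alpha(y_a),\beta(y_b)\rangle>0$. In case (ii), it lies outside at distance at least $1/(2K)$, so the inner product is negative.

**Step 2: normalization.** By restricting to a subspace containing all the $\alpha(y_a)$, we may assume $1\le r\le\#A$. A small perturbation puts these vectors in general position and makes every $\beta(y_b)$ nonzero. It preserves the finitely many strict inequalities of Step 1.

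Take $T$ from Proposition 3.2. Let $u_a$ and $u'_b$ be the unit vectors along $T\alpha(y_a)$ and $T^{-\top}\beta(y_b)$. Put $u_a=u'_a=0$ for $a\notin A$, and define $R(a,b)=\langle u_a,u'_b\rangle$. Then $|R|\le1$, with $R\ge0$ in case (i) and $R\le0$ in case (ii). For independent uniform $a,b\in\mathbb Z_K^d$,
$$\mathbb E|R|\ge\mathbb ER^2=\gamma^2/r.\tag{6}$$

**Step 3: passing to the group.** Put $g(z)=\mathbb E_aR(a,z-a)$, with subtraction modulo $K$. This is a sum of convolutions of the coordinates of $u$ and $u'$. Cauchy–Schwarz and Parseval give $\sum_\xi|\hat g(\xi)|\le1$.

For $a,b\in A$, every coordinate of the integer vector $a+b$ has absolute value at most $2Ks+1<K-2d^2$. If such a coordinate is congruent to an element of $\{2,\dots,2d^2\}$, it therefore equals that element.

So if a red vertex dominates $z$, every nonzero term of $g(z)$ is in case (i). If a blue vertex dominates $z$, every nonzero term is in case (ii). Proposition 3.3 gives
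$$|\mathbb ER|=|\mathbb Eg|\le420\cdot2^{-\sqrt M/7}.$$

**Step 4: conclusion.** For uniform $a,b$ and fixed $v$, the events $(a+b)_{vu}\ge-1$, $u\ne v$, are independent. Each has probability at most $\frac12+\frac2K\le\frac23$. Thus (ii) fails with probability at most $M(2/3)^{2M-1}$, and
$$\mathbb E|R|\le|\mathbb ER|+2\,\mathbb P(R>0)\le420\cdot2^{-\sqrt M/7}+3M(4/9)^M\le425\cdot2^{-\sqrt M/7}.$$
Combine this with (5), (6), $K\le7d^3$ and the bound on $r$:
$$2^{\sqrt M/7}\le425\,(28Nd^4)^2\cdot2^{12}\,50^3\,d^{15}N^6\le(64\,d^3N)^8.\qquad\square$$

The exponent $\sqrt M$ cannot be raised by choosing another set of the class, as long as $d$, $C$ and $1/\mu$ stay polynomial in $M$.

**Theorem 3.5.** *There is an absolute constant $\kappa$ with the following property. Let $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ be contained in $[-1,1]^d$. Let $0<\mu\le1$ and $\Lambda=2Md(1+C)/\mu$. There are ReLU networks, positive everywhere on $\Omega^+_\mu$ and nonpositive everywhere on $\Omega_\mu^-$, with*

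- *(a) two hidden layers and at most $\Lambda^\kappa$ neurons;*
- *(b) one hidden layer and at most $\exp(\kappa\sqrt M\log^2\Lambda)$ neurons.*

The proof is given in Appendix A.

## 4 Related Estimation Bounds

Fix $M,d,C$ and $\mu\in(0,1]$. Call an architecture *adequate* if it contains a classifier of zero risk for every $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ inside $[-1,1]^d$ and every distribution concentrated on $\Omega_\mu^+\cup\Omega_\mu^-$. This is the property on which Theorem 4.3 of [11] rests.

**Theorem 4.1.**

*(a) Some adequate ReLU architecture has two hidden layers and $\Lambda^{O(1)}$ neurons. For each such set and distribution, with probability at least $1-\delta$ over $n\ge2$ samples, each of its networks with zero empirical risk has risk at most*
$$\frac{\Lambda^{O(1)}\log n+O(\log(1/\delta))}n.$$

*(b) Fix $C$, and let $d=M(2M-1)$ and $\mu=d^{-3}/50$. As $M\to\infty$, the least width of an adequate shallow ReLU architecture lies between $2^{\Omega(\sqrt M)}$ and $2^{O(\sqrt M\log^2M)}$. The lower bound holds for all locally integrable activations.*

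*Proof.* (a) Take both widths equal to $\lceil\Lambda^\kappa\rceil$ and use Theorem 3.5(a). ReLU networks with $W$ parameters and $L$ layers have VC dimension $O(WL\log W)$ [1]. In the realizable case, every consistent hypothesis from a class of VC dimension $D$ has risk $O((D\log n+\log(1/\delta))/n)$ with probability at least $1-\delta$ ([20], Theorem 6.8).

(b) The upper bound is Theorem 3.5(b). For the lower bound, take $\Omega_M$ and the uniform distribution on the points of $[-1,1]^d$ outside the margin. A network of zero risk then $\mu$-separates $\Omega_M$ on $[-1,1]^d$, and Theorem 3.4 applies. □

**Remark.** Shallow ReLU networks of width $N$ shatter $N$ collinear points. In the setting of (b), every adequate shallow ReLU architecture therefore has VC dimension $2^{\Omega(d^{1/4})}$. With one hidden layer, the argument of [11] loses its polynomial dependence on the dimension.

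## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

[2] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[3] A. Caragea, P. Petersen, and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. *Ann. Appl. Probab.*, 33, 2023.

[4] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. *FOCS*, 2018.

[5] A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *J. ACM*, 67, 2020.

[6] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

[7] *Depth separation and sharp approximation bounds under product distributions.* arXiv:2612.41251.

[8] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

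[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65, 2002.

[10] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.

[11] S. Fourmann. *Estimation of sets with Barron boundaries under margin conditions.* Master's thesis, University of Vienna, 2023.

[12] J. García and P. Petersen. High-dimensional classification problems with Barron regular boundaries under margin conditions. arXiv:2412.07312.

[13] J. García and P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628.

[14] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 68, 2004.

[15] Y. Liu and J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211.

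[16] A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073.

[17] A. Pinkus. *Ridge Functions.* Cambridge University Press, 2015.

[18] A. A. Razborov and A. A. Sherstov. The sign-rank of AC$^0$. *SIAM J. Comput.*, 39, 2010.

[19] I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[21] M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.*, 31, 1979.

## A Proof of Theorem 3.5

Call a quantity *moderate* if it is at most $\Lambda^{O(1)}$, with an absolute implied constant. Put
$$\mathbf 1=(1,\dots,1),\qquad\rho=\mu/\sqrt d,\qquad s=\rho/M,\qquad\varepsilon=s/(100M).$$
For $x\in\Omega^\pm_\mu$, the whole cube $x+[0,\rho]^d$ has the label of $x$.

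**Step 1: local networks.** Call $m$ *thick* if $Q_m$ meets $\Omega$ and has all sides at least $s$. Below, $m$ ranges over thick indices. Let $Q_m'$ be $Q_m$ with every face moved inwards by $s/4$.

Definition 2.1 gives a shallow network $\tilde f_m$ within $\varepsilon$ of $f_m$ on $Q_m^i$. Its size and weights are moderate, because $\vartheta\le2/s$ and $x_0$ can be taken in $[-1,1]^{d-1}$. Put $u_m(y)=\tilde f_m(y^i)-\theta_my_i-\varepsilon$. For $y\in Q_m$,
$$y\notin\Omega\implies u_m(y)\le0,\qquad y\in\Omega\implies u_m(y)\ge-2\varepsilon.\tag{7}$$

Let $x\in\Omega^+_\mu$. The rectangles cover the segment $x+[0,\rho]\mathbf 1$. So one of them contains $x+I\mathbf 1$ for an interval $I\subset[0,\rho]$ of length $s$. It then contains the cube $x+I^d\subset\Omega$, and its index $m$ is thick. For $t$ in the middle half of $I$,
$$x+t\mathbf 1\in Q'_m,\qquad u_m(x+t\mathbf 1)\ge s/4-2\varepsilon\ge s/5.\tag{8}$$

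**Step 2: two hidden layers.** Choose $L$ so large that the shallow network $u_m-L\operatorname{dist}_1(\cdot,Q_m')$ is nonpositive outside $Q_m$ for each $m$. This is possible because $u_m$ is Lipschitz and the distance is at least $s/4$ there. By (7), this network is positive only at points of $\Omega$. Consider
$$\sum_m\sum_{l=0}^{2M}\sigma\Big(u_m\big(x+\tfrac{ls}2\mathbf 1\big)-L\operatorname{dist}_1\big(x+\tfrac{ls}2\mathbf 1,Q_m'\big)\Big).$$
It vanishes on $\Omega_\mu^-$, is positive on $\Omega^+_\mu$ by (8), and has moderate size. This proves (a).

**Step 3: selecting a rectangle by a polynomial.** For each pair of rectangles with nonempty interiors, fix a hyperplane $y_j=\mathrm{const}$ that weakly separates them. Among the hyperplanes fixed for pairs containing $Q_m$, let $n_m(y)<M$ count those with $y$ strictly on the side opposite to $Q_m$. Then $n_m=0$ on $Q_m$, and $n_m\ge1$ in the interior of every other rectangle.

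Let $c_m(y)\le2d$ count the defining inequalities of $Q_m$ that $y$ violates. Let $B\ge1$ be a moderate bound for all $|u_m|$ on $[-3,3]^d$, and put $W_m=u_m-Bc_m$. On $[-3,3]^d$ we have $|W_m|\le B':=(2d+1)B$, and $W_m\le0$ off $\Omega$.

With $T_k$ the Chebyshev polynomial of degree $k$, put
$$\psi(t)=\frac{T_k(1+(1-t)/M)^2}{T_k(1+1/M)^2}.$$
Then $\psi(0)=1$ and $0\le\psi\le1$ on $[0,M]$. Since $T_k(1+1/M)\ge\frac12(1+M^{-1/2})^k$, some $k=O(\sqrt M\log\Lambda)$ gives $\psi\le\varepsilon/(MB')$ on $[1,M]$. For $x\in[-2,2]^d$, define
$$F_0(x)=\int_0^\rho\sum_m\psi\big(n_m(x+t\mathbf 1)\big)\,W_m(x+t\mathbf 1)\,dt.$$

If $x\in\Omega_\mu^-$, then $F_0(x)\le0$. If $x\in\Omega_\mu^+$, then for all but finitely many $t$ the point $x+t\mathbf 1$ lies in the interior of exactly one rectangle. The other rectangles contribute at least $-\varepsilon$ to the integrand in total. By (7) and (8),
$$F_0(x)\ge s^2/10-3\varepsilon\rho\ge s^2/20.$$

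**Step 4: one hidden layer.** The functions $n_m$ and $c_m$ are sums of step functions of single coordinates. Extend each step periodically from $[-3,3]$ and replace it by its Fejér mean of degree $D$. This mean takes values in $[0,1]$ and has $L^1$ error $O(D^{-1/2})$.

The affine inputs of the neurons of $u_m$ range over a moderate interval on $[-3,3]^d$. Extend $\sigma$ from that interval to a periodic Lipschitz function, and replace it by its Fejér mean too. The uniform error is a moderate multiple of $D^{-1/2}$.

By Markov's inequality, $\psi$ has a moderate Lipschitz constant on $[0,M]$. Every coordinate of $x+t\mathbf 1$ moves at unit speed, so the $L^1$ errors control the integral over $t$. Hence a moderate $D$ changes $F_0$ by at most $s^2/200$, uniformly on $[-2,2]^d$.

After expanding the products and integrating in $t$, the new function has the form $\sum_la_l\cos(\langle\omega_l,x\rangle+b_l)$. The number of terms, $\sum_l|a_l|$ and $\max_l\|\omega_l\|_1$ are all at most $\Lambda^{O(k)}$. Replace each cosine by a piecewise linear interpolant with $\Lambda^{O(k)}$ knots. This gives a shallow ReLU network $F_1$ of width $\Lambda^{O(k)}$ within $s^2/100$ of $F_0$ on $[-2,2]^d$.

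Finally, take
$$F=F_1-s^2/50-L'\operatorname{dist}_1(\cdot,[-1,1]^d).$$
The last term vanishes on $\Omega$, so $F$ has the required signs on $[-2,2]^d$. Outside that cube, the distance is at least $\|x\|_\infty/2$ and $F_1$ grows at most linearly. So $F<0$ there when $L'$ is large enough. The width of $F$ is $\exp(O(\sqrt M\log^2\Lambda))$, which proves (b). □
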